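# The Exact and Approximate Sufficient Dimension of a Stochastic Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic neural network (StoNet) of Liang, Sun and Liang offers its last hidden layer as a nonlinear sufficient dimension reduction. That layer is a latent variable, so it remains to determine which functions of the input are sufficient. We show that exact reduction stops at the first layer. For any non-affine Lipschitz activation and almost all weights, no smooth sufficient predictor has fewer coordinates than the rank of the first weight matrix, however narrow the later layers are. For ReLU and all weights, the minimal sufficient predictor is a linear projection modulo a finite group, and every such quotient occurs. We then determine the cost of reducing further. With a smooth activation and hidden noise of size $\varepsilon$, the best $q$-dimensional predictor of bounded complexity loses information of exact order $\varepsilon^{4q}$. An explicit predictor built from conditional cumulants attains this order. The noise-free last hidden layer of a network with a bottleneck loses order $\varepsilon^4$, whatever its width.

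## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X\in\mathbb R^p$ by a function $f(X)\in\mathbb R^q$ such that

$$Y\perp\!\!\!\perp X\mid f(X).\tag{1}$$

Linear SDR takes $f(x)=B^Tx$. Nonlinear SDR allows general $f$, and its target is the smallest sufficient sub-$\sigma$-field of $\sigma(X)$, called the *central $\sigma$-field* [1]. Several recent methods model $f$ by a neural network [2–4].

Liang, Sun and Liang [5] add Gaussian noise to every hidden unit of a deep network. The hidden layers $Y_1,\dots,Y_h$ of the resulting StoNet form a Markov chain, so $Y\perp\!\!\!\perp X\mid Y_h$, and $Y_h$ is proposed as the reduced predictor. Tang and Li [4] point out that $Y_h$ is not a function of $X$, as (1) requires. This leaves a basic question, which we have not found studied: *if the data follow a StoNet, which functions of $X$ are sufficient, and how much is lost by a function with too few coordinates?*

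Without hidden noise, the regression function is itself a sufficient predictor. With hidden noise, directions that a bottleneck removes from the mean reappear in the variance, the skewness and the higher cumulants.

**Our contribution** has three parts.

1. For every architecture, every non-affine Lipschitz activation and almost all weights, smooth nonlinear SDR needs as many coordinates as the linear projection in the first layer (Theorem 2.1).
2. We characterize the central $\sigma$-fields of ReLU StoNets, with no condition on the weights (Theorem 2.2).
3. For smooth activations and small hidden noise, we find the exact order of the least information loss in each dimension $q$, construct a predictor attaining it, and compare it with the last hidden layer (Theorems 3.1 and 3.2).

**Other related works.** Xu and Yu [6] relate the first layer of a deterministic network to the central mean subspace, and Kim, Sun and Liang [7] use StoNets to prove consistency of learned features. Li and Yin [8] study linear SDR when the predictors are noisy. These results do not say whether a nonlinear predictor could use fewer coordinates. Conditional moments were used for linear SDR by Yin and Cook [9], and mutual information is a criterion for learned representations in [3, 10].

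Our ReLU theorem recovers the affine pieces of a function from the law of its value at a Gaussian vector. A classical relative of this problem is the identification of a normal vector from its minimum [11]. Identifiability results for piecewise affine decoders [12] impose an injectivity condition, which a scalar output of many noisy units cannot meet. Techniques borrowed from other work are credited where they are used.

## 2 Exact Sufficient Dimension Reduction for the StoNet

### 2.1 The StoNet

We consider a scalar response and $h\ge1$ hidden layers of widths $d_1,\dots,d_h$:

$$\begin{aligned}Y_1&=b_1+w_1X+\sigma_1e_1,\\ Y_i&=b_i+w_i\Psi(Y_{i-1})+\sigma_ie_i,\qquad i=2,\dots,h,\\ Y&=b_{h+1}+w_{h+1}\Psi(Y_h)+\sigma_{h+1}e_{h+1}.\end{aligned}\tag{2}$$

Here $\Psi$ applies the activation $\psi$ coordinatewise, every $\sigma_i$ is positive, and the $e_i$ are standard normal vectors independent of each other and of $X$. Let $\theta$ collect the weights and biases; "almost every $\theta$" refers to Lebesgue measure. Write $K_x$ for the law of $Y$ given $X=x$, write $\tilde Y_i(x)$ for the value of layer $i$ without noise, and put

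$$r=\min(p,d_1).$$

**Assumption A1.** (i) $X$ has a Lebesgue density that is bounded below by a positive constant on an open ball $\mathbb B$ with centre $x_0$. (ii) $\psi$ is Lipschitz and not affine.

**Remark 1.** The relation $Y\perp\!\!\!\perp X\mid Y_h$ in [5] holds for the latent $Y_h$ that generated $Y$. An independent forward draw $Z$ of that layer cannot take its place. Indeed, $Y\perp\!\!\!\perp Z\mid X$, and $Z$ has a positive density given $X$. If also $Y\perp\!\!\!\perp X\mid Z$, then $K_x$ equals the law of $Y$ given $Z=z$ for almost every pair $(x,z)$ under the product of the marginals. This forces $Y\perp\!\!\!\perp X$.

### 2.2 The Sufficient Dimension of a StoNet

Since $\mathbb R^p$ is Borel isomorphic to $\mathbb R$, counting coordinates requires some regularity. Call a Borel map $f:\mathbb R^p\to\mathbb R^q$ *regular* if it is $C^1$ on some nonempty open subset of $\mathbb B$. Smooth maps and ReLU networks of any size are regular.

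**Theorem 2.1.** *Suppose Assumption A1 holds. For almost every $\theta$, every regular $f:\mathbb R^p\to\mathbb R^q$ satisfying (1) has $q\ge r$.*

The projection onto the row space of $w_1$ attains this bound. The widths $d_2,\dots,d_h$ play no role, even when they all equal one.

### 2.3 The Central $\sigma$-Field of a ReLU StoNet

Call a first-layer unit *connected* if a path of nonzero weights joins it to the output. Let the columns of $B\in\mathbb R^{p\times r_0}$ be a basis for the span of the connected rows of $w_1$. Then $K_x$ depends only on $z=B^Tx$, and we write $K_x=P_z$. Let $\Gamma$ be the set of affine maps $\gamma$ of $\mathbb R^{r_0}$ such that $P_{\gamma z}=P_z$ for all $z$.

**Theorem 2.2.** *Suppose Assumption A1(i) holds and $\psi(u)=\max(u,0)$.*

*(i) For every $\theta$, each fibre of $z\mapsto P_z$ is finite, and every regular sufficient predictor has at least $r_0$ coordinates.*

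*(ii) For every $\theta$, $\Gamma$ is a finite group. Up to null sets, the central $\sigma$-field is generated by the orbit $\{\gamma(B^TX):\gamma\in\Gamma\}$.*

*(iii) For almost every $\theta$, $K_x=K_{x'}$ holds if and only if $w_1x=w_1x'$.*

*(iv) Every $B$ of full column rank, together with every finite group of affine bijections of $\mathbb R^{r_0}$, arises from some ReLU StoNet.*

The only nonlinear reduction available in a ReLU StoNet is therefore to identify finitely many points. Gaussian smoothing alone does not explain this. With $\psi(u)=u^2$, the law of $\sum_j\psi(x_j+e_{1j})$ depends on $x$ only through $|x|$.

## 3 Approximate Sufficient Dimension Reduction

### 3.1 A Predictor Built from Cumulants

The StoNet approximates a deterministic network when the hidden noise is small [5]. We study this regime for fixed $\theta$.

**Assumption A2.** (i) $\sigma_i=\varepsilon s_i$ for $i\le h$, where $s_1,\dots,s_h$ and $\sigma_{h+1}$ are fixed and positive. (ii) $\psi$ is real analytic, and each of its derivatives of positive order is bounded.

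Condition (ii) covers tanh, sigmoid and softplus. We measure the loss of a predictor $f$ on average and in the worst case:

$$L(f)=I\big(Y;X\mid f(X)\big),\qquad L_\infty(f)=\sup_{f(x)=f(x')}\mathrm{KL}(K_x\,\|\,K_{x'}).$$

The conditional mutual information $L(f)$ vanishes exactly when (1) holds. Convexity of the Kullback–Leibler divergence gives $L(f)\le L_\infty(f)$.

Let $F(x,z)$ be the output of (2) when $\sigma_ie_i$ is replaced by $s_iz_i$ for $i\le h$ and the output noise is removed. With $e=(e_1,\dots,e_h)$, let $\kappa_k(x,\varepsilon)$ be the $k$th cumulant of $F(x,\varepsilon e)$. Define $f^{(q)}_\varepsilon(x)\in\mathbb R^q$ as the Taylor polynomial of $(\kappa_1,\dots,\kappa_q)$ in $\varepsilon$, at $0$, of degree $2q-1$. It is computed from derivatives of the deterministic network. For example,

$$f^{(1)}_\varepsilon=F(x,0),\qquad f^{(2)}_\varepsilon=\Big(F(x,0)+\tfrac{\varepsilon^2}{2}\Delta_zF(x,0),\ \ \varepsilon^2|\nabla_zF(x,0)|^2\Big).$$

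### 3.2 Analysis of the Information Loss

A lower bound on $L$ must limit the complexity of $f$, because a smooth scalar function can label most of the points in the cells of an arbitrarily fine grid. Call a family $\{f_\omega\}$ *tame* if $(\omega,x)\mapsto f_\omega(x)$ is definable in an o-minimal expansion of the real field [13]. By Wilkie's theorem [14], the networks of any fixed architecture with ReLU, tanh, sigmoid or softplus units form a tame family, with no bound on their weights. For the last three activations, $\{f^{(q)}_\varepsilon\}_{\varepsilon>0}$ is also tame.

**Theorem 3.1.** *Suppose Assumptions A1 and A2 hold. The following bounds hold for all sufficiently small $\varepsilon$, with positive constants that do not depend on $\varepsilon$ or $f$.*

*(i) For every $\theta$ and every $q\ge1$,*
$$L(f^{(q)}_\varepsilon)\le L_\infty(f^{(q)}_\varepsilon)\le C\varepsilon^{4q}.$$

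*(ii) For almost every $\theta$ and every $1\le q<r$, all continuous $f:\mathbb R^p\to\mathbb R^q$ satisfy $L_\infty(f)\ge c\,\varepsilon^{4q}$.*

*(iii) For the same $\theta$ and $q$, every tame family $\mathcal F$ of maps $\mathbb R^p\to\mathbb R^q$ satisfies*
$$\inf_{f\in\mathcal F}L(f)\ge c_{\mathcal F}\,\varepsilon^{4q}.$$

In the lower bounds, $f$ may be chosen with knowledge of $\theta$ and $\varepsilon$. Each added coordinate thus gains exactly four powers of $\varepsilon$, until the loss drops to zero at $q=r$. The last hidden layer does not share this gain.

**Theorem 3.2.** *Suppose Assumptions A1 and A2 hold, $h\ge2$, and $\min(d_2,\dots,d_h)<r$. For almost every $\theta$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^4\le L(\tilde Y_h)\le C\varepsilon^4.$$

## 4 Examples

### 4.1 A ReLU Example

Let $Y=(X_1+e_{11})^++a(X_2+e_{12})^++e_2$. By Lemma S6 below, $K_x$ determines the set

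$$\{(0,1),\ (x_1,2),\ (ax_2,1+a^2),\ (x_1+ax_2,2+a^2)\}.$$

For $a=2$ the central $\sigma$-field is therefore all of $\sigma(X_1,X_2)$. For $a=1$ it is generated by the unordered pair $\{X_1,X_2\}$. Without hidden noise, one coordinate would suffice in both cases.

### 4.2 Two tanh Examples

The validation example of [5] uses the architecture 20-10-1-1 to reduce the data to one dimension. A StoNet of this shape with generic weights has sufficient dimension 10.

The regression example of [5] uses 384-200-$q$-1 with $3\le q\le192$. For generic weights, the noise-free last hidden layer loses order $\varepsilon^4$ at each of these widths, as does the scalar prediction $F(x,0)$. The two coordinates of $f^{(2)}_\varepsilon$ lose order $\varepsilon^8$.

These statements concern the laws that the architectures generate under our assumptions. They make no claim about the data sets or the noise settings used in [5].

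## 5 Conclusion

Hidden noise prevents the later layers of a generic StoNet from lowering its exact sufficient dimension. For ReLU, the central $\sigma$-field is a finite quotient of a linear projection for all weights. For smooth activations and small noise, the least loss in dimension $q<r$ has order $\varepsilon^{4q}$, and conditional cumulants attain it.

The results are at the population level, for a scalar response, and their constants depend on the network. We have not determined the central $\sigma$-field for all weights under other activations, or the loss rates for ReLU.

# Supplementary Material

Section S1 proves Theorem 2.1, Section S2 proves Theorem 2.2, and Section S3 proves Theorems 3.1 and 3.2.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. We use two standard facts throughout. A nonzero real analytic function on a Euclidean space vanishes only on a closed null set. Convolution with $\varphi_\sigma$ is injective on continuous functions of at most exponential growth, by uniqueness of the two-sided Laplace transform.

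## S1 Proof of Theorem 2.1

**Lemma S1.** *Every moment of $K_x$ is real analytic in $(\theta,x)$, and the moments determine $K_x$.*

*Proof.* The joint density of $y=(y_1,\dots,y_{h+1})$ is a constant times $\exp(-|e(y)|^2/2)$, where $e(y)$ is the vector of standardized residuals in (2). Since $\psi$ is Lipschitz, $|y|\le C(1+|e(y)|)$. The density is thus at most $Ce^{-c|y|^2}$, which proves the second claim.

A complex perturbation of $(\theta,x)$ of size $\eta\le1$ changes the exponent by at most $C\eta(1+|y|^2)$. For small $\eta$, the moment integrals are therefore dominated and holomorphic. ∎

**Lemma S2.** *Let $g_k(m)$ be the $k$th cumulant of $\psi(m+\sigma_1e)$, where $e\sim N(0,1)$. Infinitely many $g_k$ are nonconstant.*

*Proof.* The function $M(t,m)=\int e^{t\psi(u)}\varphi_{\sigma_1}(u-m)\,du$ is entire on $\mathbb C^2$, and

$$|M(t,m)|\le\exp\{C(1+|t|^2+|m|^2)\}.$$

Suppose only finitely many $g_k$ are nonconstant. For real $m$ we then have $M(t,m)=M(t,0)e^{R_m(t)}$ with $R_m$ a polynomial, first for small $t$ and then for all $t\in\mathbb C$. If $M(t_0,0)=0$, then $e^{t_0\psi}*\varphi_{\sigma_1}$ vanishes identically, which is impossible. So $M(\cdot,m)$ has no zeros, and Hadamard's factorization theorem gives

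$$M(t,m)=\exp\{tg_1(m)+t^2g_2(m)/2\}.$$

Both $g_1$ and $g_2$ are entire, so this identity extends to complex $m$. The growth bound at $t=\pm1$ shows that $\pm g_1+g_2/2$ are polynomials. Thus $g_1=\psi*\varphi_{\sigma_1}$ is a Lipschitz polynomial, and hence affine. Then $(\psi-g_1)*\varphi_{\sigma_1}=0$, so $\psi$ is affine, a contradiction. ∎

For $n\le r$, define an *$n$-chain* to be the following choice of weights. The first $n$ units of layer 1 have means $m_j=b_{1j}+x_j$, and

$$V=\sum_{j=1}^na_j\psi(m_j+\sigma_1e_{1j}).$$

If $h=1$, the output is $V$ plus noise. If $h\ge2$, the first unit of layer 2 has mean $\beta+\lambda V$. The first unit of each layer $2,\dots,h$ feeds the first unit of the next layer with weight one. All other weights are zero.

We will use the following observation twice.

(∗) *If $G_1,\dots,G_n$ are nonconstant smooth functions and $1\le k_1<\dots<k_n$, then $\det\big(a_j^{k_i}G_i'(m_j)\big)_{i,j}\ne0$ for some $a$ and $m$.*

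To see this, choose $m_i$ with $G_i'(m_i)\neq0$. The determinant is a polynomial in $a$, and its coefficient of $\prod_ia_i^{k_i}$ is $\prod_iG_i'(m_i)\ne0$.

**Lemma S3.** *For some $N$ and some $\theta$, the map $T(x)=\big(\int y^k\,dK_x\big)_{k\le N}$ has rank $r$ at $x_0$.*

*Proof.* Use an $r$-chain. The $k$th cumulant of $V$ is $\sum_ja_j^kg_k(m_j)$. By Lemma S2 and (∗), we can choose $a$, $b_1$ and $N$ so that $(\mathbb EV^k)_{k\le N}$ has rank $r$ at $x_0$. This settles $h=1$.

For $h\ge2$, set the biases after layer 2 to zero and let $A_ig=(g\circ\psi)*\varphi_{\sigma_i}$. For a polynomial $R$,

$$\int R\,dK_x=\mathbb E\,G_R(\beta+\lambda V),\qquad G_R=A_2\cdots A_h(R*\varphi_{\sigma_{h+1}}).$$

Each $A_i$ preserves the class of analytic functions whose derivatives of all orders $\ge0$ grow at most polynomially. It is injective on that class, since $A_ig=0$ forces $g$ to vanish on the interval $\psi(\mathbb R)$.

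The functions $G_1,G_y,\dots,G_{y^N}$ are therefore analytic and linearly independent, so their Wronskian is nonzero at some $\beta$. For $1\le k\le N$ we can then choose $R_k$, of degree at most $N$, such that

$$|G_{R_k}(\beta+s)-s^k|\le C|s|^{N+1}(1+|s|)^C\qquad(s\in\mathbb R).$$

Hence $\lambda^{-k}G_{R_k}(\beta+\lambda V)\to V^k$ in $L^2$ as $\lambda\to0$. Since $\partial_{m_j}\mathbb EG(V)=\sigma_1^{-1}\mathbb E[G(V)e_{1j}]$, the Jacobian of $\big(\lambda^{-k}\int R_k\,dK_x\big)_{k\le N}$ converges to that of $(\mathbb EV^k)_{k\le N}$. It has rank $r$ for small $\lambda\neq0$. These integrals are affine functions of $T$, which proves the lemma. ∎

**Lemma S4.** *Suppose $f:\mathbb R^p\to\mathbb R^q$ satisfies (1) and is $C^1$ on a nonempty open set $O\subset\mathbb B$. Then some nonempty open subset of $O$ has $C^1$ coordinates $(s,t)$, ranging over a box, such that $\dim s\le q$ and $K_x$ depends only on $s$.*

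*Proof.* The rank of $f$ is constant near a point where it is maximal. The constant rank theorem gives coordinates there in which $f$ depends only on $s$. By (1), each moment of $K_x$ agrees almost everywhere on $\mathbb B$ with a function of $f(x)$. By Fubini's theorem and continuity, that moment does not depend on $t$. Now apply Lemma S1. ∎

*Proof of Theorem 2.1.* By Lemmas S1 and S3, for almost every $\theta$ some $r\times r$ minor of $DT$ is nonzero at $x_0$. That minor is then nonzero on a dense open set. Apply Lemma S4 inside this set. There $T$ depends only on $s$, so $r\le\operatorname{rank}DT\le q$. ∎

## S2 Proof of Theorem 2.2

Let $\mathcal Q=\{-ay^2+by:a>0,\ b\in\mathbb R\}$. For finite words $\alpha$ in the alphabet $\mathcal Q$, define

$$I_\emptyset=1,\qquad I_{Q\alpha}(y)=\int_0^ye^{Q(u)}I_\alpha(u)\,du.$$

Let $\mathcal I$ be the real span of these functions. The next proof combines Liouville's argument for the Gaussian integral with the standard independence argument for iterated integrals; see [15] for the latter.

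**Lemma S5.** *If $Q_1,\dots,Q_n\in\mathcal Q$ are distinct, $G_j\in\mathcal I$, and $\sum_je^{Q_j}G_j=0$, then every $G_j$ is zero.*

*Proof.* Let $\mathbb K$ be the field generated over $\mathbb R(y)$ by all $e^{ay^2+by}$ with $a,b\in\mathbb R$. It is closed under differentiation. Factoring out the dominant exponential of a numerator and a denominator, we can write each nonzero element as $Re^Q(1+E)$. Here $R$ is rational, $Q=ay^2+by$, and $E,E'=O(e^{-cy})$ as $y\to+\infty$ for some $c>0$.

*Step 1: no nontrivial real combination $\sum_jc_je^{Q_j}$, with distinct $Q_j\in\mathcal Q$, has a primitive in $\mathbb K$.*

Suppose $A\in\mathbb K$ is a primitive, and let $c_1e^{Q_1}$ be the dominant nonzero term. After subtracting a constant, $A$ decays at a Gaussian rate. So $A=Re^Q(1+E)$ with $Q\ne0$. Comparing dominant terms in $A'$ gives $Q=Q_1$ and

$$R'+RQ_1'=c_1.$$

A complex pole of $R$ would give a pole on the left, so $R$ is a nonzero polynomial. The left side then has degree at least one, a contradiction.

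*Step 2: the $I_\alpha$ are linearly independent over $\mathbb K$.*

Otherwise choose a nontrivial relation $\sum_\alpha A_\alpha I_\alpha=0$ with the smallest maximal word length $\ell$, and then with the fewest words of that length. Clearly $\ell\ge1$. Normalize it so that $A_{Q_0\alpha_0}=1$ for some word $Q_0\alpha_0$ of length $\ell$. Differentiation gives

$$\sum_\alpha\Big(A_\alpha'+\sum_QA_{Q\alpha}e^Q\Big)I_\alpha=0.$$

This relation has fewer words of length $\ell$, so all its coefficients vanish. Thus $A_\alpha$ is constant whenever $\alpha$ has length $\ell$, and $A_{\alpha_0}'=-\sum_QA_{Q\alpha_0}e^Q$. This contradicts Step 1.

Finally, write $G_j=\sum_\alpha c_{j\alpha}I_\alpha$. Step 2 gives $\sum_jc_{j\alpha}e^{Q_j}=0$ for every $\alpha$, so all $c_{j\alpha}$ vanish. ∎

For a set $S$ of hidden units, replace $\psi$ in (2) by the identity on $S$ and by zero off $S$. Fix the input $x$. Let $Z^S$ be the vector of hidden values of this linear network, and let $Y^S$ be its output. The pair $(Z^S,Y^S)$ is an invertible triangular affine image of the noise, so it is nondegenerate Gaussian.

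The mean $\mu_S(z)$ of $Y^S$ is affine in $z=B^Tx$. Its variance is

$$v_S=\sigma_{h+1}^2+\sum_{u\in S}\sigma_{i(u)}^2\,g_u(S)^2,\tag{S1}$$

where $i(u)$ is the layer of $u$, and $g_u(S)$ is the sum of the weight products over all paths from $u$ to the output through $S$.

**Lemma S6.** *The law $P_z$ determines the set $\Lambda(z)=\{(\mu_S(z),v_S):S\}$.*

*Proof.* By induction over layers, the positive units of the ReLU network are exactly $S$ if and only if the positive coordinates of $Z^S$ are exactly $S$. On this event $Y=Y^S$. So $P_z$ has density

$$\sum_S\varphi_{\sqrt{v_S}}\big(y-\mu_S(z)\big)\,G_S(y),$$

where $G_S(y)$ is the conditional probability of that event given $Y^S=y$.

After changing signs of coordinates, $G_S(y)=\mathbb P(W+yc>0)$ for a nondegenerate Gaussian vector $W$ and a fixed vector $c$. In particular $G_S>0$. With $p_j$ the density of $W_j$,

$$G_S'(y)=\sum_{j:\,c_j\ne0}c_j\,p_j(-yc_j)\;\mathbb P\big(W_{-j}+yc_{-j}>0\mid W_j=-yc_j\big).$$

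Each $p_j(-yc_j)$ here is a multiple of some $e^Q$ with $Q\in\mathcal Q$. Each conditional probability has the same form as $G_S$, in one dimension fewer. Induction on the dimension gives $G_S\in\mathcal I$.

Grouping equal pairs $(\mu,v)$, the density becomes

$$\sum_{(\mu,v)\in\Lambda(z)}e^{-y^2/(2v)+\mu y/v}\,G_{\mu,v}(y),\qquad G_{\mu,v}\in\mathcal I,\quad G_{\mu,v}>0.$$

By Lemma S5, two such sums can be equal only if they have the same index set. ∎

*Proof of Theorem 2.2.* We may assume $r_0\ge1$.

(i) Choose $r_0$ connected first-layer units with independent rows. For the $j$th, let $S_j$ be the set of units on a path of nonzero weights to the output. As a function of $x$, $\mu_{S_j}$ has linear part equal to a nonzero multiple of that row. Hence $A=(\mu_{S_1},\dots,\mu_{S_{r_0}})$ is an affine bijection of $\mathbb R^{r_0}$.

Let $\mathcal T$ be the finite set of affine maps $A^{-1}\circ(\mu_{T_1},\dots,\mu_{T_{r_0}})$, where the $T_j$ range over all sets of hidden units. Lemma S6 gives

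$$P_{z'}=P_z\quad\Longrightarrow\quad z'=\tau z\ \text{ for some }\tau\in\mathcal T.\tag{S2}$$

So the fibres are finite. In the coordinates of Lemma S4, $B^Tx$ takes finitely many values on each connected slice $\{s=\text{const}\}$, and is therefore constant on it. Hence $r_0\le q$.

(ii) By (S2), each $\gamma\in\Gamma$ agrees at every point with some member of $\mathcal T$. Finitely many proper affine subspaces cannot cover $\mathbb R^{r_0}$, so $\gamma\in\mathcal T$. Since the fibres are finite, $\gamma$ is injective. Thus $\Gamma$ is a finite set of bijections containing the identity and closed under composition, so it is a group.

For $\tau\in\mathcal T\setminus\Gamma$, the set $\{z:P_{\tau z}=P_z\}$ is null by Lemma S1. Remove these sets and their images under $\Gamma$. On what remains, (S2) shows that the fibres of $z\mapsto P_z$ are exactly the $\Gamma$-orbits. The induced map on orbits is Borel and injective, so it has a Borel inverse on its image by the Lusin–Souslin theorem.

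Since $B^TX$ has a density, its orbit and $K_X$ generate the same $\sigma$-field up to null sets. This is the central $\sigma$-field, because a sub-$\sigma$-field of $\sigma(X)$ is sufficient exactly when $K_X$ is measurable with respect to it, up to null sets.

(iii) Let $S$ be a full path, with one unit in each hidden layer, and regard (S1) as a polynomial in the weights. Its coefficients are nonnegative. The squared weight product of a full path occurs in $v_T$ exactly when $T$ contains that path. So $v_T=v_S$ as polynomials only if $S$ is the unique full path in $T$, which means $T=S$.

For almost every $\theta$, all weights are nonzero and $v_T\ne v_S$ for every full path $S$ and every $T\ne S$. Then $\Lambda(z)$ determines $\mu_S(z)$ for each full path, and these values determine $w_1x$.

(iv) Let $\Gamma_0$ be the given group, of order $g$, and put $n=(r_0-1)g+1$. Choose linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^{r_0}$, any $r_0$ of which are independent. Use one hidden layer with a unit $(i,\gamma)$ for each $i\le n$ and $\gamma\in\Gamma_0$. Give this unit mean $\ell_i(\gamma(B^Tx))$ and output weight $a_i=(g+1)^{i/2}$.

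Each element of $\Gamma_0$ permutes units with equal output weights, so $\Gamma_0\subset\Gamma$. Conversely, uniqueness of expansions in base $g+1$ shows that $v_S=\sigma_2^2+\sigma_1^2a_i^2$ only when $S$ is a single unit $(i,\gamma)$. Let $\tau\in\Gamma$. Lemma S6 and the covering argument in (ii) give $\ell_i\circ\tau=\ell_i\circ\gamma_i$ for some $\gamma_i\in\Gamma_0$. At least $r_0$ of the $\gamma_i$ equal a common element $\gamma$, and so $\tau=\gamma$. ∎

## S3 Proofs of Theorem 3.1 and Theorem 3.2

### S3.1 Cumulants under Small Noise

We use the Leonov–Shiryaev formula [16]. Divide random variables $\xi_1,\dots,\xi_n$ into $k$ nonempty groups. The joint cumulant of the $k$ group products equals

$$\sum_\pi\prod_{J\in\pi}\operatorname{cum}(\xi_j:j\in J),$$

where $\pi$ ranges over the partitions of $\{1,\dots,n\}$ whose blocks connect all the groups. Every such partition satisfies

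$$\sum_{J\in\pi}(|J|-1)\ge k-1.\tag{S3}$$

The orders in part (a) below are classical in the theory of Edgeworth expansions. The lower bounds rest on part (b).

**Lemma S7.** *(a) We have $\kappa_k(x,\varepsilon)=\varepsilon^{2k-2}c_k(x,\varepsilon)$, where $c_k$ is smooth and $c_k(x,0)$ is analytic in $(\theta,x)$. On $\mathbb R^p\times[-1,1]$, each $\partial_\varepsilon^n\kappa_k$ with $n\ge1$ is bounded, and so is each $c_k$ with $k\ge2$.*

*(b) For each $n\le r$, there is an $n$-chain for which $(c_1,\dots,c_n)(\cdot,0)$ has rank $n$ at $x_0$. Consequently, $(c_1,\dots,c_r)(\cdot,0)$ has rank $r$ at $x_0$ for almost every $\theta$.*

*Proof.* (a) Every derivative of $F$ of positive order is bounded. This handles $k=1$. For $k\ge2$, $\kappa_k$ is a polynomial in the moments of $F(x,\varepsilon e)-F(x,0)$. This variable and its derivatives are bounded by polynomials in $|e|$, uniformly in $x$ and $|\varepsilon|\le1$. Smoothness and the derivative bounds follow.

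The Taylor coefficient of $\varepsilon^n$ in $\kappa_k$ is a linear combination of joint cumulants of $k$ monomials in $e$, of total degree $n$. The coefficients are products of derivatives of $F$ at $(x,0)$, and so are analytic in $(\theta,x)$. For centred Gaussian variables only blocks of size two contribute, so (S3) forces $n\ge2k-2$. Taylor's formula with integral remainder completes (a).

(b) Consider first one unit, $\psi(m+\varepsilon s_1e)$, and $k\ge2$. At order $\varepsilon^{2k-2}$, the contributing pairings form trees on $k$ labelled vertices. A tree with degrees $n_1,\dots,n_k$ arises from $\prod_in_i!$ pairings, so it contributes $s_1^{2k-2}\prod_i\psi^{(n_i)}(m)$. There are $(k-2)!/\prod_i(n_i-1)!$ trees with these degrees. By Leibniz's rule, the leading coefficients of the cumulants are

$$G_1=\psi,\qquad G_k=s_1^{2k-2}\,\frac{d^{k-2}}{dm^{k-2}}\big(\psi'(m)^k\big)\quad(k\ge2).$$

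Clearly $G_1$ is nonconstant. If some other $G_k$ were constant, then $(\psi')^k$ would be a bounded polynomial and $\psi$ would be affine. The leading coefficients for $V$ are $\sum_ja_j^kG_k(m_j)$. By (∗), the first $n$ of them have rank $n$ at $x_0$ for suitable $a$ and $b_1$.

Take $\lambda=1$. It remains to show that each step along the chain preserves this rank. Suppose $V$ has cumulants $\varepsilon^{2k-2}(t_k+o(1))$, and let $V^+=\psi(\beta+V+\varepsilon se')$ with $e'$ an independent standard normal variable. We claim that the leading coefficients for $V^+$ are

$$t_1^+=\psi(\beta+t_1),\qquad t_k^+=\psi'(\beta+t_1)^k\,t_k+R_k(t_1,\dots,t_{k-1})\quad(k\ge2),\tag{S4}$$

with $R_k$ smooth.

Write $\beta+V+\varepsilon se'=\mu+W$ with $\mathbb EW=0$. Then $W=O(\varepsilon)$ in every $L^j$. Replacing $\psi(\mu+W)$ by its Taylor polynomial of degree $2k-2$ in $W$ changes its $k$th cumulant by $O(\varepsilon^{2k-1})$.

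Apply the Leonov–Shiryaev formula to the powers of $W$. Blocks of size one vanish, and a partition $\pi$ contributes $O(\varepsilon^{2\sum_J(|J|-1)})$. At leading order, equality must hold in (S3). Either $\pi$ is a single block of size $k$, contributing $\psi'(\mu)^k$ times the $k$th cumulant of $W$, or all its blocks are smaller than $k$. This proves (S4).

The map (S4) is triangular. Choosing $\beta$ with $\psi'(\beta+t_1)\ne0$ at $x_0$ makes its Jacobian invertible. Doing so in each layer gives the required chain. The last assertion follows by analyticity. ∎

### S3.2 Proof of Theorem 3.1

*Proof of (i).* Suppose $f^{(q)}_\varepsilon(x)=f^{(q)}_\varepsilon(x')$. Then, uniformly over such pairs,

$$|\kappa_k(x,\varepsilon)-\kappa_k(x',\varepsilon)|\le C_k\varepsilon^{2q}\qquad(k\ge1).\tag{S5}$$

For $k\le q$ this is the Taylor remainder bound. For $k>q$ it follows from Lemma S7(a).

Subtract $\kappa_1(x',\varepsilon)$ from both $F(x,\varepsilon e)$ and $F(x',\varepsilon e)$, and divide by $\sigma_{h+1}$. Call the results $U$ and $U'$, and put $\Delta_k=\mathbb EU^k-\mathbb EU'^k$. Moments are polynomials in cumulants, so (S5) gives $|\Delta_k|\le C\varepsilon^{2q}$ for $k<2q$.

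Gaussian concentration for the Lipschitz function $F$ gives $\|U\|_k,\|U'\|_k\le C\varepsilon\sqrt k$ for all $k\geq1$. Hence $\Delta_k^2/k!\le4(C'\varepsilon^2)^k$. Using this for $k\ge2q$, we obtain $\sum_k\Delta_k^2/k!\le C\varepsilon^{4q}$ for small $\varepsilon$.

We finish with the moment comparison argument of [17]. Let $p$ and $p'$ be the densities of $U$ and $U'$ after adding independent standard normal noise. Then $p(y)=\varphi_1(y)\,\mathbb Ee^{Uy-U^2/2}$, and likewise for $p'$. Since $\mathbb EU'=0$, Jensen's inequality gives $p'\ge\varphi_1e^{-\mathbb EU'^2/2}$.

For small $\varepsilon$, both $\mathbb Ee^{U^2/2}$ and $\mathbb Ee^{U'^2/2}$ are finite. We may therefore expand $p/\varphi_1$ and $p'/\varphi_1$ in Hermite polynomials in $L^2(\varphi_1)$. Parseval's identity yields

$$\mathrm{KL}(K_x\|K_{x'})\le\int\frac{(p-p')^2}{p'}\le e^{\mathbb EU'^2/2}\sum_{k\ge1}\frac{\Delta_k^2}{k!}\le C\varepsilon^{4q}.\qquad∎$$

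*Proof of (ii).* Let $H$ denote the $L^2$ distance between square roots of densities, so that $H^2\le\mathrm{KL}$. Each moment of $K_x$ is bounded for $x\in\mathbb B$ and $\varepsilon\le1$. By the Cauchy–Schwarz inequality, each difference of moments is at most a constant times $H$. The output noise only adds a constant to the second cumulant. Therefore

$$|\kappa_k(x,\varepsilon)-\kappa_k(x',\varepsilon)|\le C_kH(K_x,K_{x'})\qquad(x,x'\in\mathbb B).\tag{S6}$$

Take $\theta$ in the full-measure set of Lemma S7(b). After reordering coordinates, write $x=(u,w)$ with $u\in\mathbb R^{q+1}$, so that $\partial_u(c_1,\dots,c_{q+1})$ is invertible at $(x_0,0)$.

On a small cube $\mathcal C_1\times\mathcal C_2\subset\mathbb B$ about $x_0$, and for small $\varepsilon$, this Jacobian differs from its value at $(x_0,0)$ by at most half the least singular value of the latter. So $u\mapsto(c_1,\dots,c_{q+1})$ satisfies a uniform lower Lipschitz bound there. Since $\varepsilon^{2k-2}\ge\varepsilon^{2q}$ for $k\le q+1$, (S6) gives

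$$H\big(K_{(u,w)},K_{(u',w)}\big)\ge c\,\varepsilon^{2q}|u-u'|\qquad(u,u'\in\mathcal C_1,\ w\in\mathcal C_2).\tag{S7}$$

Fix $w$ and a $q$-dimensional sphere in $\mathcal C_1$. As in the theory of nonlinear widths [18], the Borsuk–Ulam theorem gives two antipodal points of the sphere at which $f(\cdot,w)$ takes the same value. Squaring (S7) at these points proves (ii). ∎

For (iii), we need many such pairs, uniformly over the family.

**Lemma S8.** *Let $\{f_\omega\}$ be a tame family of maps from a cube $\mathcal C\subset\mathbb R^n$ to $\mathbb R^q$, with $q<n$. There is $\eta>0$ with the following property. For every $\omega$, there are a ball $D\subset\mathcal C$ of radius $\eta$ and a $C^1$ injection $\Phi:D\to\mathcal C$ such that, on $D$,*
$$f_\omega\circ\Phi=f_\omega,\qquad|\Phi(u)-u|\ge\eta,\qquad\det D\Phi\ge\tfrac12.$$

*Proof.* We may take $\mathcal C=[0,1]^n$. We use three facts from [13]:

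- A definable map is $C^1$ outside a closed null set.
- A definable family of nonempty sets has a definable selection.
- In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

Select definably a unit vector $v_\omega(u)\in\ker Df_\omega(u)$ wherever $f_\omega$ is differentiable, and a fixed unit vector elsewhere. Let $O_\omega$ be the set of interior points near which both $f_\omega$ and $v_\omega$ are $C^1$. It is definable, open and of full measure.

On any line parallel to the $j$th axis, the subsets of $O_\omega$ where $\partial_jv_{\omega,i}$ is positive or negative consist of boundedly many intervals. The variation of $v_{\omega,i}$ on each is at most 2. Thus $\int_{O_\omega}\|Dv_\omega\|$ is bounded uniformly in $\omega$. For a suitable constant $M$, each set

$$A^0=\{u\in O_\omega:\|Dv_\omega(u)\|<M\}$$

therefore has volume at least $1/2$.

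For $\delta>0$, let $A^j$ be the set of points $u$ for which the segment of length $\delta$ from $u$ in the $j$th positive coordinate direction lies in $A^{j-1}$. These sets form definable families in $(\omega,\delta)$. So each meets every axis-parallel line in at most $N$ intervals, with $N$ independent of $\omega$ and $\delta$. Passing from $A^{j-1}$ to $A^j$ removes volume at most $N\delta$. For $\delta=1/(4nN)$, the set $A^n$ is nonempty, and so $A^0$ contains a cube of side $\delta$.

Let $\Phi$ be the flow of $v_\omega$ at time $t=\min\{\delta/4,\,1/(2nM)\}$, defined on the concentric open ball of radius $\delta/4$. Its trajectories stay in the cube, and $f_\omega$ is constant along them. Moreover,

$$|\Phi(u)-u-tv_\omega(u)|\le Mt^2/2\le t/2,\qquad\det D\Phi\ge e^{-nMt}\ge\tfrac12.$$

Take $\eta=t/2$, and restrict $\Phi$ to the concentric ball of that radius. ∎

*Proof of (iii).* For $f\in\mathcal F$, let $\bar K_a$ be a version of the law of $Y$ given $f(X)=a$. Put $\ell(x)=H(K_x,\bar K_{f(x)})$. Assumption A1(i) and the triangle inequality give

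$$L(f)\ge c\int_{\mathbb B}\ell^2,\qquad H(K_x,K_{x'})\le\ell(x)+\ell(x')\ \text{ whenever }f(x)=f(x').\tag{S8}$$

Apply Lemma S8 to the maps $f(\cdot,w)$ on $\mathcal C_1$, treating $w$ as part of the parameter. By (S7), (S8) and a change of variables, for every $w\in\mathcal C_2$,

$$c^2\eta^2\varepsilon^{4q}\operatorname{vol}(D)\le\int_D\big(\ell(u,w)+\ell(\Phi(u),w)\big)^2du\le6\int_{\mathcal C_1}\ell(u,w)^2\,du.$$

The left side does not depend on $f$ or $w$. Integrating over $w$ and using (S8) proves (iii). ∎

### S3.3 Proof of Theorem 3.2

The predictor $f^{(1)}_\varepsilon=F(\cdot,0)$ is a function of $\tilde Y_h$. By Theorem 3.1(i),

$$L(\tilde Y_h)\le L_\infty(\tilde Y_h)\le L_\infty(f^{(1)}_\varepsilon)\le C\varepsilon^4.$$

For the lower bound, put $\rho=\min(d_2,\dots,d_h)<r$. We first show that

$$\Xi=\big(\tilde Y_{h,1},\dots,\tilde Y_{h,\rho},\,c_2(\cdot,0)\big)$$

has rank $\rho+1$ at $x_0$ for almost every $\theta$. By analyticity, one example suffices.

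Start from the 2-chain of Lemma S7(b). There $c_1(\cdot,0)$ is a smooth function of $\tilde Y_{h,1}$, so $(\tilde Y_{h,1},c_2(\cdot,0))$ has rank two in $(x_1,x_2)$. For $j=2,\dots,\rho$, add a separate path from $x_{j+1}$ through unit $j+1$ of layer 1 and unit $j$ of each later hidden layer. Give it weights one, output weight zero, and biases that make $\psi'$ nonzero along it at $x_0$. These paths leave $c_2$ unchanged. The Jacobian of $\Xi$ in $(x_1,\dots,x_{\rho+1})$ is, after reordering its rows, block diagonal and invertible.

Now fix a $\theta$ for which $\Xi$ has rank $\rho+1$ at $x_0$. Complete $\Xi$ to a coordinate system on a neighbourhood of $x_0$ in $\mathbb B$, with coordinates ranging over a box. The map $\tilde Y_h$ factors through a layer of width $\rho$, so its rank is at most $\rho$ everywhere. On the box it therefore depends only on the first $\rho$ coordinates.

Let $\Phi$ be translation by a fixed small $t>0$ in the coordinate $c_2(\cdot,0)$, defined on a small ball $D$ about $x_0$. Then $\tilde Y_h\circ\Phi=\tilde Y_h$ and $\det D\Phi\ge1/2$. For small $\varepsilon$ and all $x\in D$,

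$$|\kappa_2(\Phi(x),\varepsilon)-\kappa_2(x,\varepsilon)|\ge t\varepsilon^2/2.$$

Combining (S6) with (S8) for $f=\tilde Y_h$ gives

$$c\,\varepsilon^4\le\int_D\big(\ell(x)+\ell(\Phi(x))\big)^2dx\le6\int_{\mathbb B}\ell^2\le C\,L(\tilde Y_h).\qquad∎$$
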